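\documentclass[aps,floats]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\Es}{\mathbb{E}_*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{ Markov spin models for image generation : \\
the number of labels needed to reproduce arbitrary data with a finite noising time }
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the exact backward dynamics of a Markov spin model with $N$ pixels is started from pure noise at a fixed horizon $T$, the generated images can have the wrong macroscopic statistics for $N \to +\infty$. We prove that this bias can be made arbitrarily small for every data distribution by attaching labels to the images and using the exact backward generator of each class. The labels depend on the data and on $T$ and may be random, while the forward dynamics, the starting noise and the data are unchanged. (i) With $L$ labels, the error in total variation is at most $1/L$ for all $N$ and $T$, and $1/L$ is the exact worst-case value for $N \to +\infty$ at fixed $T$. A label of entropy $\ln(1/\epsilon)+O(1)$ gives every image its correct probability up to a factor $e^{\pm \epsilon}$, so that all rate functions are reproduced. (ii) If each class must regenerate itself, as the microcanonical Curie-Weiss ensemble does, the worst-case error drops from one to zero when $L$ crosses the scale $R=-\frac{N}{2}\ln(1-\lambda^{2T})$, where $\lambda$ is the one-step correlation of a spin. (iii) Without labels, deleting a fraction at most $\delta \leq 1/2$ of the data ensures that no probability is amplified by more than $(R+2)/\delta$, and the order $R$ is optimal.
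\end{abstract}

\maketitle


\section{ Introduction }

A generative Markov model turns data into noise by a simple forward dynamics, and produces images by running this dynamics backwards \cite{sohl,austin}. Its behavior for a large number $N$ of pixels has become a subject of statistical physics \cite{biroli1,biroli2,takahashi}. One approximation remains even when the backward generator is known exactly: the forward dynamics is stopped at a finite horizon $T$, and the backward dynamics starts from the steady state $P_*$ instead of the forward distribution $P_T$. For black-and-white images, Monthus \cite{monthus} wrote the resulting generated distribution in closed form and studied its large deviations for three initial conditions. The question behind that work is whether the generated images follow the data distribution when $N \to +\infty$. At fixed $T$ they need not: already for independent pixels, the generated magnetization is wrong.

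The convergence guarantees that we know for general data bound this bias by the distance between $P_T$ and $P_*$, and thus ask for a horizon of order $\ln N$ (see \cite{benton,chenying,kumar} and references therein). The known remedies also aim at making the two distributions equal, by destroying the signal completely at the last step \cite{lin}, by learning the starting distribution \cite{zheng,franzese}, or by replacing the forward dynamics with a Schr\"odinger bridge \cite{dsb}. Independently, conditioning on labels, including artificial ones, is known to improve generative models. This has been attributed to the fact that each class is easier to fit \cite{bao}, a mechanism that plays no role when the generators are exact.

Our starting point is a property shared by the three initial conditions of \cite{monthus}, namely one image, two images with equal weights, and the microcanonical Curie-Weiss ensemble. By symmetry, all three are reproduced exactly at time $t=0$ for every horizon, however far $P_T$ is from $P_*$. So if the data are invariant under permutations of the pixels, conditioning on the $(N+1)$ values of the magnetization removes the bias entirely. Is there an analog of the magnetization for data without any symmetry, and how many values must it take? We answer in terms of the parameter
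\begin{equation}
R \equiv -\frac{N}{2}\ln(1-\lambda^{2T}) = N i_T(0)
\label{defR}
\end{equation}
where $\lambda$ is the one-step correlation of a spin and $i_T(q)$ is the rate function of the overlap computed in \cite{monthus}. The following statements hold for every data distribution.

(i) With $L$ suitably randomized labels, the generated distribution is within $1/L$ of the data in total variation, whatever $N$ and $T$. For $R \to +\infty$, the value $1/L$ is exact in the worst case.

(ii) The data can be written as a mixture of $L$ classes that regenerate themselves up to an average error $(R+1)/L$, while for $L \ll R$ the worst-case error tends to one. For uniform data on a manifold of $e^{sN}$ images, the classes can be taken to be disjoint submanifolds when $N$ is large, $L$ is polynomial in $N$, and $T$ exceeds a constant depending only on $s$ and $\lambda$.

(iii) After the deletion of a fraction at most $\delta \leq 1/2$ of the data, the model without labels amplifies no probability by more than $(R+2)/\delta$.

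As in \cite{monthus}, the backward generators are assumed to be exact throughout, and we do not study how they are learned. The labels and the deleted set depend on the data and on the horizon.

The plan is the following. Section \ref{sec_general} introduces the generated distribution, the free energy from which it derives, and the two errors of a labelling. The upper bounds in (i), (ii) and (iii) are proved in sections \ref{sec_orbit}, \ref{sec_micro} and \ref{sec_delete}, and the lower bounds in section \ref{sec_lower}. Section \ref{sec_conclusions} concludes. The Appendices contain one technical estimate, an algorithm for (ii), and the extension of the upper bounds to colored images and to Gaussian diffusions with finitely many data points.


\section{ Finite-horizon generation with labels }

\label{sec_general}

This section fixes the notations. Images are denoted by $\sigma$ or $S$ and belong to $\{\pm 1\}^N$. A measure $\omega$ is a non-negative function on images with total mass $|\omega|>0$, and a distribution is a measure of mass one. The data distribution, called $P^{ini}$ in \cite{monthus}, is denoted by $P$. We write $x_+=\max(x,0)$, and $\Vert \nu-\nu'\Vert=\sum_\sigma (\nu(\sigma)-\nu'(\sigma))_+$ is the total variation distance.

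\subsection{ Distribution $G\nu$ generated from pure noise when the initial condition is $\nu$ }

At each step of the forward dynamics, the spins flip independently with probability $(1-\lambda)/2$, where $\lambda \in ]0,1[$ is fixed in the whole paper. The steady state is $P_*(S)=2^{-N}$, and $\Es$ denotes the average over $S$ drawn with $P_*$. For a horizon $T \geq 1$, we set $\rho=\lambda^T$ and $\mu_T=\arctanh \rho$, so that
\begin{equation}
\frac{N\rho^2}{2} \leq R \leq \frac{N \rho^2}{2(1-\lambda^2)}
\label{Rbounds}
\end{equation}
The forward propagator from $\sigma$ at time $0$ to $S$ at time $T$ is $P_*(S) w_\sigma(S)$, with
\begin{equation}
w_\sigma(S) \equiv \prod_{n=1}^N (1+\rho S_n\sigma_n) = e^{-R+\mu_T \sum_{n} S_n\sigma_n},
\qquad \Es w_\sigma=1, \qquad \Es \ln w_\sigma=-R
\label{defw}
\end{equation}
The continuous-time spin-flip dynamics has the same propagator \cite{monthus} and is thus covered as well.

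For any measure $\omega$, let us introduce
\begin{equation}
Z_\omega(S) \equiv \sum_\sigma \omega(\sigma) w_\sigma(S),
\qquad
g_\omega(\sigma) \equiv \Es \left[ \frac{w_\sigma(S)}{Z_\omega(S)} \right],
\qquad
G\omega(\sigma) \equiv \omega(\sigma) g_\omega(\sigma)
\label{defG}
\end{equation}
Then $G\omega$ is a distribution with the same support as $\omega$. It depends continuously on $\omega$ and does not change when $\omega$ is multiplied by a constant.

The backward dynamics of a distribution $\nu$ is the time reversal of the forward dynamics started from $\nu$. When it is run from the configuration $S$ at time $T$, it ends at $\sigma$ with the conditional probability $\nu(\sigma)w_\sigma(S)/Z_\nu(S)$. When it is run from pure noise, it thus generates $G\nu$, which is the distribution $B^{Gene}_0$ of \cite{monthus}.

\subsection{ Free energy $V(\omega)$ whose gradient is the amplification factor $g_\omega$ }

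By Eq. \ref{defw}, $Z_\omega(S)$ is a partition function in the random fields $\mu_T S_n$. We call free energy the average of its logarithm
\begin{equation}
V(\omega) \equiv \Es \ln Z_\omega(S)
\end{equation}
The Jensen inequality, applied to the sum over $\sigma$ for the lower bound and to $\Es$ for the upper bound, gives
\begin{equation}
\ln |\omega| - R \leq V(\omega) \leq \ln |\omega|
\label{range}
\end{equation}
The partial derivative of $V$ with respect to $\omega(\sigma)$ is $g_\omega(\sigma)$, and the inequality $\ln x \leq x-1$ gives, for any two measures,
\begin{equation}
V(\omega')-V(\omega) \leq \sum_\sigma \left[ \omega'(\sigma)-\omega(\sigma) \right] g_\omega(\sigma)
= \sum_\sigma \omega'(\sigma) g_\omega(\sigma) -1
\label{concave}
\end{equation}
These facts are classical in the theory of mixtures \cite{lindsay,vardi}, where $G$ is one step of the expectation-maximization algorithm (see also \cite{siahkoohi} in the context of learned priors).

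\subsection{ Output error $E^{out}$ and class error $E^{class}$ of a labelling }

A labelling of $P$ is a finite or countable decomposition
\begin{equation}
P=\sum_j p_j \nu_j
\label{labelling}
\end{equation}
into distributions $\nu_j$, called classes, with positive frequencies $p_j$. Equivalently, an image $\sigma$ drawn with $P$ receives the label $j$ with probability $p_j\nu_j(\sigma)/P(\sigma)$. The entropy of the labelling is $H=-\sum_j p_j \ln p_j$. The labelling is a partition when the classes have disjoint supports, i.e. when the label is a function of the image.

Generation follows the usual class-conditional procedure: one draws $j$ with its true frequency $p_j$, draws $S$ independently with $P_*$, and runs the backward dynamics of $\nu_j$. The generated distribution and the two errors of interest are
\begin{equation}
B \equiv \sum_j p_j G\nu_j,
\qquad
E^{out} \equiv \Vert B-P \Vert,
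\qquad
E^{class} \equiv \sum_j p_j \Vert G\nu_j-\nu_j \Vert
\label{errors}
\end{equation}
The first error concerns the image alone, and the second one concerns the pair formed by the image and its label. One has $E^{out} \leq E^{class}$, with equality for partitions since $G$ preserves supports. We denote by ${\cal E}^{out}_L$ and ${\cal E}^{class}_L$ the worst-case values, obtained by taking first the infimum over labellings with at most $L$ classes and then the supremum over $P$.

\subsection{ Discussion }

If the pixels are independent with magnetization $m \in ]0,1[$, they are also independent under $GP$, with magnetization
\begin{equation}
\frac{1}{2}\left( \frac{m+\rho}{1+m\rho}+\frac{m-\rho}{1-m\rho} \right) = m \, \frac{1-\rho^2}{1-\rho^2m^2} < m
\label{biasm}
\end{equation}
At fixed $T$, the typical generated images then belong to a set that is exponentially rare in the data.

On the other hand, $G$ commutes with the permutations of the pixels and with the flips of any given set of spins. The uniform distribution on an orbit of a group of such symmetries is therefore a fixed point of $G$, and this covers the three initial conditions of \cite{monthus}.

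Note finally that labels cannot help the forward dynamics to mix. By convexity, the average distance between $P_*$ and the forward distributions of the classes is at least $\Vert P_T-P_* \Vert$. The results below must thus come from a different mechanism.


\section{ Output error $1/L$ when the classes form an orbit of the map $G$ }

\label{sec_orbit}

The idea of this section is to choose the classes so that the biased output of each class is exactly the next class.

\subsection{ Surjectivity of the continuous maps that do not enlarge supports }

We need a classical consequence of the Brouwer theorem, proved here with the auxiliary map of Nash \cite{nash}.

\begin{lemma}
\label{lem_onto}
Let $F$ be a continuous map from the set of distributions to itself, such that $F\nu(\sigma)=0$ whenever $\nu(\sigma)=0$. Then every distribution $P$ is equal to $F\nu$ for some $\nu$.
\end{lemma}

\begin{proof}
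The map $\nu \mapsto [\nu+(P-F\nu)_+]/(1+\Vert P-F\nu\Vert)$ is continuous from the simplex to itself. At a fixed point, $(P-F\nu)_+=\Vert P-F\nu\Vert \, \nu$. Suppose that $\Vert P-F\nu\Vert>0$. Then $F\nu<P$ on the support of $\nu$, while $F\nu=0 \leq P$ elsewhere. This is impossible since both have mass one.
\end{proof}

In particular $G$ is onto. It is also one-to-one on distributions, as is known from matrix scaling \cite{sinkhorn}. Indeed, if $G\nu=G\nu'$, then $\nu$ and $\nu'$ have the same support. If they differ, the ratio $\nu'/\nu$ has a maximum $a>1$ at some $\sigma$ of this support. Then $Z_{\nu'}<aZ_\nu$ everywhere, and Eq. \ref{defG} gives $G\nu'(\sigma)>G\nu(\sigma)$, a contradiction. By compactness, $G$ is a homeomorphism of the simplex. All the iterates $G^j$ with $j \in \mathbb{Z}$ are thus continuous and preserve supports.

\subsection{ Decomposition of the data along an orbit with prescribed frequencies }

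Let $(p_j)$ be any probability distribution on $\mathbb{Z}$. The map $F=\sum_j p_j G^j$ is a uniformly convergent sum and satisfies the assumptions of Lemma \ref{lem_onto}. There is therefore a distribution $\nu$ such that the classes $\nu_j=G^j\nu$ form a labelling of $P$. Since $G\nu_j=\nu_{j+1}$, one obtains
\begin{equation}
P=\sum_j p_j \nu_j, \qquad B=\sum_j p_{j-1}\nu_j
\label{shift}
\end{equation}
The whole effect of the finite horizon has become a shift of the frequencies by one unit.

For $p_j=1/L$ on $j=0,..,L-1$, Eq. \ref{shift} gives $B-P=(\nu_L-\nu_0)/L$.

For $p_j=\tanh(\epsilon/2) \, e^{-\epsilon |j|}$, all the ratios $p_{j-1}/p_j$ are equal to $e^{\pm\epsilon}$, while the entropy is
\begin{equation}
H=\frac{\epsilon}{\sinh \epsilon}+\ln \left( 1+\frac{2}{e^\epsilon-1} \right) \leq 1+\ln\left(1+\frac{2}{\epsilon}\right)
\end{equation}
This proves the first result.

\begin{theorem}
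\label{thm_orbit}
Let $N$, $T$ and $P$ be arbitrary.

(a) For every $L \geq 1$, there is a labelling with $L$ equally frequent classes such that $E^{out} \leq 1/L$.

(b) For every $\epsilon>0$, there is a countable labelling of entropy $H \leq 1+\ln(1+2/\epsilon)$ such that
\begin{equation}
e^{-\epsilon}P(\sigma) \leq B(\sigma) \leq e^{\epsilon}P(\sigma) \qquad \text{for every image } \sigma
\label{pointwise}
\end{equation}
\end{theorem}

\subsection{ Discussion }

Ten bits of label bring the output error below $10^{-3}$ for any resolution and any horizon. By Eq. \ref{pointwise}, a label of bounded entropy transfers every large deviation principle from the data to the generated images, with the same speed and the same rate function.

The invertibility of $G$ alone gives exact generation if the data are replaced by $G^{-1}P$, which is the Schr\"odinger bridge solution. In Theorem \ref{thm_orbit}, the images keep their distribution $P$. The telescoping in Eq. \ref{shift} is familiar from the Krylov-Bogolyubov averages and from the exchange of quantum states \cite{leung}. The additional step here is that every distribution is the average of an orbit.

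The price of this construction is that asking for the class $j$ produces the class $(j+1)$.


\section{ Microcanonical decomposition of arbitrary data into classes that regenerate themselves }

\label{sec_micro}

We now look for classes that are approximate fixed points of $G$, like the shells of fixed magnetization. They will be removed from the data one after the other, in decreasing order of free energy.

\subsection{ Maximization of the free energy below a given measure $r$ }

Let $r$ be a measure with $|r| \geq 1$. Let $\nu$ maximize $V$ on the non-empty compact set of distributions satisfying $\nu \leq r$, and let $c$ be the minimum of $g_\nu$ on the support of $\nu$. Since $\sum_\sigma \nu(\sigma) g_\nu(\sigma)=1$, one has $c \leq 1$ and
\begin{equation}
\Vert G\nu-\nu \Vert=\sum_\sigma \nu(\sigma) \left(1-g_\nu(\sigma)\right)_+ \leq 1-c
\label{errorc}
\end{equation}
If $\nu(\sigma)<r(\sigma)$, a small mass can be moved to $\sigma$ from an image of the support where $g_\nu=c$. This move cannot increase $V$, so that
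\begin{equation}
g_\nu(\sigma) \geq c \ \text{ if } \ \nu(\sigma)>0,
\qquad \qquad
g_\nu(\sigma) \leq c \ \text{ if } \ \nu(\sigma)<r(\sigma)
\label{kkt}
\end{equation}

\subsection{ Successive removal of $L$ classes }

\label{subsec_peel}

Start with $r_1=LP$. For $j=1,..,L$, let $\nu_j$ be a maximizer below $r_j$, let $c_j$ be its constant $c$, and set $r_{j+1}=r_j-\nu_j$. Since $|r_j|=L-j+1$, the construction is possible and ends with $P=\frac{1}{L}\sum_j \nu_j$.

For $j<L$, the next class $\nu_{j+1}$ is supported on images where $\nu_j<r_j$. On these images, $g_{\nu_j} \leq c_j$ by Eq. \ref{kkt}. Eq. \ref{concave} then gives the key inequality
\begin{equation}
1-c_j \leq V(\nu_j)-V(\nu_{j+1})
\label{key}
\end{equation}
So the error of a class is bounded by the drop of free energy to the next class. By Eq. \ref{range}, the sum of these drops is at most $R$. Adding $1-c_L \leq 1$ for the last class and using Eq. \ref{errorc}, one obtains
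\begin{equation}
E^{class} \leq \frac{1}{L}\sum_{j=1}^L (1-c_j) \leq \frac{R+1}{L}
\label{sumc}
\end{equation}

\subsection{ Refinement where every image of every class has the correct probability }

\label{subsec_point}

Fix $\epsilon \in ]0,1[$, let $J=\lceil R/\epsilon \rceil+1$, and start with $r=2JP$. At each step, take a maximizer $\nu$ below the current measure $r$, and let $A$ be the set of images of its support where $g_\nu>c+\epsilon$. There are two cases.

(1) If $A$ is empty, accept $\nu$ as a class and replace $r$ by $r-\nu$. On the support of $\nu$, the function $g_\nu$ takes its values in $[c,c+\epsilon]$ and has average one, so that $|g_\nu-1| \leq \epsilon$.

(2) If $A$ is not empty, set $r$ to zero on $A$. Since $r=\nu$ on $A$ by Eq. \ref{kkt}, the mass put aside is $\nu(A) \leq 1$.

The procedure stops when $J$ classes have been accepted or when $|r|<1$. It has finitely many steps, since each step (2) reduces the support of $r$.

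The free energies of the successive maximizers do not increase, because $r$ decreases. Consider a step (2) that is not the last step, and let $\nu'$ be the next maximizer. By Eq. \ref{kkt}, the product $(\nu'-\nu)(g_\nu-c)$ is nowhere positive: where $g_\nu>c$ one has $\nu=r \geq \nu'$, and where $g_\nu<c$ one has $\nu=0$. Since $\nu'$ vanishes on $A$, Eq. \ref{concave} gives
\begin{equation}
V(\nu')-V(\nu) \leq \sum_\sigma \left[\nu'(\sigma)-\nu(\sigma)\right]\left[g_\nu(\sigma)-c\right] \leq -\epsilon \, \nu(A)
\end{equation}
By Eq. \ref{range}, the total mass put aside, last step included, is thus at most $R/\epsilon+1 \leq J$. If fewer than $J$ classes were accepted, the final mass would be at least $2J-(J-1)-J=1$, and the procedure would not have stopped.

So $J$ classes are accepted. Their sum is at most $2JP$, which means that
\begin{equation}
P=\frac{1}{2J}\sum_{j=1}^J \nu_j+\frac{1}{2}P'
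\end{equation}
for some distribution $P'$. Repeating the construction on $P'$, and so on, produces a labelling of $P$ with $J$ classes of frequency $2^{-k}/J$ for each $k \geq 1$. Its entropy is $\ln(4J) \leq \ln(8+4R/\epsilon)$.

\subsection{ Partition into submanifolds when the data have a sufficient entropy }

\label{subsec_round}

Return to the $L$ classes of subsection \ref{subsec_peel}, and define
\begin{equation}
b \equiv L \, e^{2N\mu_T} \max_\sigma P(\sigma), \qquad \eta \equiv \sqrt{3b(N+\ln L)}
\label{defeta}
\end{equation}
We look for a partition with error at most $(R+1)/L+2\eta$, so we may assume $\eta \leq 1$ and $R+1 \leq L$. Give each image $\sigma$ of the support of $P$ one label once and for all, independently of the other images, choosing $j$ with probability $\nu_j(\sigma)/(LP(\sigma))$. Let $\omega_j$ be the restriction of $LP$ to the set $A_j$ of images with label $j$.

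For given $j$ and $S$, the ratio $Z_{\omega_j}(S)/Z_{\nu_j}(S)$ has mean one and is a sum of independent terms. These terms belong to $[0,b]$, because $w_\sigma(S)/w_{\sigma'}(S) \leq e^{2N\mu_T}$ for all $\sigma$ and $\sigma'$. By the Chernoff bound, the ratio exceeds $1+\eta$ with probability at most $e^{-\eta^2/(3b)}=e^{-N}/L$. As there are only $L2^N$ pairs $(j,S)$, some choice of the labels satisfies
\begin{equation}
Z_{\omega_j}(S) \leq (1+\eta) Z_{\nu_j}(S) \qquad \text{for all } j \text{ and } S
\label{chernoff}
\end{equation}
Averaging over $S$ shows that $x_j \equiv |\omega_j|/(1+\eta)$ is at most one, while $\sum_j x_j=L/(1+\eta)$.

If $A_j$ is not empty, the class $\omega_j/|\omega_j|$ has frequency $|\omega_j|/L \leq (1+\eta)/L$. Its amplification factor $|\omega_j| g_{\omega_j}$ is at least $x_jc_j$ on $A_j$, by Eq. \ref{chernoff} and because $A_j$ lies in the support of $\nu_j$. Using $1-x_jc_j \leq (1-c_j)+(1-x_j)$ and Eq. \ref{sumc}, one obtains
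\begin{equation}
E^{class} \leq \frac{1+\eta}{L}\sum_{j=1}^L \left[(1-c_j)+(1-x_j)\right] \leq (1+\eta)\frac{R+1}{L}+\eta \leq \frac{R+1}{L}+2\eta
\end{equation}

\subsection{ Final result for the microcanonical decomposition }

The three last subsections prove the three parts of the following statement.

\begin{theorem}
\label{thm_micro}
Let $N$, $T$ and $P$ be arbitrary.

(a) For every $L \geq 1$, there is a labelling with $L$ equally frequent classes such that $E^{class} \leq (R+1)/L$.

(b) For every $\epsilon \in ]0,1[$, there is a countable labelling of entropy $H \leq \ln(8+4R/\epsilon)$ such that, for every class $j$ and every image $\sigma$,
\begin{equation}
(1-\epsilon)\nu_j(\sigma) \leq G\nu_j(\sigma) \leq (1+\epsilon)\nu_j(\sigma)
\end{equation}

(c) For every $L \geq 1$, there is a partition into at most $L$ classes such that $E^{class} \leq (R+1)/L+2\eta$, where $\eta$ is defined in Eq. \ref{defeta}.
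\end{theorem}

\subsection{ Discussion }

In the discrete manifold-hypothesis of \cite{monthus}, the data live on a small subset of the $2^N$ images. Suppose that $P$ is uniform on an arbitrary set of at least $e^{sN}$ images, and fix a horizon such that $2\mu_T<s$. For $L=\lceil (R+1)/\epsilon \rceil$ with $\epsilon$ fixed, $\eta$ is exponentially small in $N$. The manifold is then a disjoint union of $O(N/\epsilon)$ submanifolds that are generated uniformly up to an average error $\epsilon+o(1)$. This number has the same order as the number of values of the magnetization, although no symmetry is available.

Unlike Theorem \ref{thm_orbit}, this construction only involves concave maximizations. Appendix \ref{app_algo} shows that for a given list of images, the bound of part (a) can be reached up to any additive tolerance in randomized polynomial time.


\section{ Large deviations without labels after the deletion of a small fraction of the data }

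\label{sec_delete}

The same free energy gives information on the model without labels. Fix $\delta \in ]0,1/2]$ and let $\Lambda=(R+2)/\delta \geq 4$.

\subsection{ Successive deletion of the most amplified images }

Start with $\omega=P$. As long as the support of $\omega$ contains an image $\sigma$ with $g_\omega(\sigma)>\Lambda$, set $\omega(\sigma)$ to zero, without normalizing. Since $P(\sigma)g_\omega(\sigma) = G\omega(\sigma) \leq 1$, each deleted image has probability $P(\sigma)<1/4$. By Eq. \ref{concave}, its deletion lowers $V$ by at least $\Lambda P(\sigma)$.

Suppose that the total deleted mass $d$ exceeds $\delta$, and consider the first step where this happens, so that $d<3/4$. Using $V(P) \leq 0$ and Eq. \ref{range}, one obtains
\begin{equation}
-R-\ln 4 < V(\omega) \leq -\Lambda d < -R-2
\end{equation}
which is impossible. The procedure therefore ends with $d \leq \delta$ and with $g_\omega \leq \Lambda$ on the remaining set $A$. Writing $P_A$ for the distribution $P$ conditioned on $A$, one has $GP_A=G\omega$, which gives the following result.

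\begin{theorem}
\label{thm_delete}
For all $N$, $T$, $P$ and $\delta \in ]0,1/2]$, there is a set $A$ of images with $P(A) \geq 1-\delta$ such that
\begin{equation}
GP_A(\sigma) \leq \frac{R+2}{\delta} \, P(\sigma) \qquad \text{for every image } \sigma
\end{equation}
\end{theorem}

\subsection{ Discussion }

For $\delta=1/N$, the amplification is $O(N^2)$. Every event that is exponentially rare in the data then remains so for the generated images, with at least the same rate. In particular, every intensive observable that concentrates exponentially under $P$ keeps its typical value. A macroscopic bias such as Eq. \ref{biasm} is thus caused by a vanishing fraction of the data.


\section{ Lower bounds for a staircase of subcubes }

\label{sec_lower}

This section shows that the scales $1/L$ and $R$ found above cannot be improved. A single family of data serves for all the lower bounds.

\subsection{ Data made of $K$ levels with well separated free energies }

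Let $1 \leq K \leq N/2$ be an integer and $\ell=\lfloor N/(2K) \rfloor$. For $k=0,..,K-1$, the level $C_k$ is the set of images whose first negative spin is at position $k\ell+1$, and $U_k$ is the uniform distribution on $C_k$. We take
\begin{equation}
P=\frac{1}{K}\sum_{k=0}^{K-1} U_k
\label{stair}
\end{equation}
which satisfies $\max_\sigma P(\sigma) \leq 2^{-N/2}$. Let $C_{<a}$ denote the union of the levels $k<a$, and set
\begin{equation}
\kappa \equiv \frac{(1-\lambda^2)^2}{32}, \qquad \xi \equiv 5 e^{-\kappa R/K}
\end{equation}
Each frozen spin lowers the free energy by $R/N$, so the backward dynamics favors the low levels. The following estimate, proved in Appendix \ref{app_stair}, shows that no choice of class can prevent this.

\begin{lemma}
\label{lem_stair}
For every measure $\omega \leq P$, there is an integer $a$ such that $\omega(C_{<a}) \leq 2/K$ and $G\omega(C_{<a}) \geq 1-\xi$.
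\end{lemma}

\subsection{ Consequences for an arbitrary labelling }

Consider any labelling of Eq. \ref{stair}. Let $a_j$ be the integer given by Lemma \ref{lem_stair} for $\omega=p_j\nu_j$, and let $\Delta=\sum_j \min(p_j,2/K)$. Comparing $G\nu_j$ and $\nu_j$ on the set $C_{<a_j}$ gives
\begin{equation}
E^{class} \geq 1-\xi-\Delta
\label{lowerclass}
\end{equation}
For the output error, let $a$ be the integer $a_j$ of a most frequent class. The classes with $a_j \leq a$ generate almost only images of $C_{<a}$, while the classes with $a_j \geq a$ contribute little to the data on this set:
\begin{equation}
B(C_{<a}) \geq \sum_{j : a_j \leq a} p_j-\xi,
\qquad \qquad
P(C_{<a}) \leq \sum_{j : a_j < a} p_j+\Delta
\end{equation}
Taking the difference yields
\begin{equation}
E^{out} \geq \max_j p_j-\xi-\Delta
\label{lowerout}
\end{equation}

\subsection{ Final result for the worst-case errors }

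\begin{theorem}
\label{thm_lower}
Fix $\lambda$, and let the horizon $T \geq 1$ depend on $N$ in any way.

(a) If $R \to +\infty$, which holds for instance when $T$ is fixed and $N \to +\infty$, then for every fixed $L$
\begin{equation}
{\cal E}^{out}_L \longrightarrow \frac{1}{L}
\end{equation}
Moreover, for fixed $\epsilon \in ]0,1[$, there are data for which Eq. \ref{pointwise} requires an entropy $H \geq \ln(1/\epsilon)-o(1)$.

(b) If $L/R \to 0$, then ${\cal E}^{class}_L \to 1$. If $L/R \to +\infty$, then ${\cal E}^{class}_L \to 0$.

(c) For all $N$ and $T$, there are data $P$ such that every set $A$ with $P(A)>0$ contains an image satisfying $GP_A(\sigma) \geq \frac{\kappa R}{16} P(\sigma)>0$.
\end{theorem}

\begin{proof}
When $L/R \to 0$, choose $K=\lceil \sqrt{LR} \, \rceil$. Then $K/R \to 0$, so that $\xi \to 0$, and $K \leq N/2$ eventually by Eq. \ref{Rbounds}. With at most $L$ classes, one has $\Delta \leq 2L/K \to 0$ and $\max_j p_j \geq 1/L$. Eq. \ref{lowerclass} gives the first half of (b). Eq. \ref{lowerout} and Theorem \ref{thm_orbit}(a) give the limit in (a).

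For the entropy, choose $K=\lceil \sqrt{R} \, \rceil$ and consider a labelling that satisfies Eq. \ref{pointwise} with $H \leq \ln(1/\epsilon)$. At most $\sqrt K$ classes have a frequency above $1/\sqrt K$, and the other classes have a total frequency at most $2H/\ln K$. Hence $\Delta \leq 2/\sqrt K+2H/\ln K \to 0$. Since $\max_j p_j \geq e^{-H}$ and $E^{out} \leq 1-e^{-\epsilon} \leq \epsilon$, Eq. \ref{lowerout} gives $e^{-H} \leq \epsilon+o(1)$.

For the second half of (b), note that $-V(P) \leq R$ is the relative entropy of $P_*$ with respect to $P_T$. The backward dynamics maps $P_*$ to $GP$ and $P_T$ to $P$, so the Pinsker inequality gives $\Vert GP-P \Vert \leq \sqrt{R/2}$ without any label. Let $x=R/L$. Using this bound when $L \leq x^{-1/3}$ and Theorem \ref{thm_micro}(a) otherwise, one obtains ${\cal E}^{class}_L \leq x+x^{1/3}$.

For (c), any data will do if $\kappa R<3$, since $GP_A \geq P$ at some image of the support of $P_A$. Otherwise choose $K=\lfloor \kappa R/3 \rfloor \geq \kappa R/6$. Then $K \leq N/2$ by Eq. \ref{Rbounds}, and $\xi \leq 5e^{-3}<1/4$. Apply Lemma \ref{lem_stair} to the restriction of $P$ to $A$. The set $A \cap C_{<a}$ has probability at most $2/K$ under $P$ and at least $3/4$ under $GP_A$. One of its images is thus amplified by at least $3K/8 \geq \kappa R/16$.
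\end{proof}

\subsection{ Discussion }

By Eq. \ref{Rbounds}, part (b) says that for $L \leq N$, the worst-case class error falls to zero in a window of bounded width around the horizon
\begin{equation}
T_*(N,L)=\frac{\ln N-\ln L}{2\ln(1/\lambda)}
\label{tradeoff}
\end{equation}
Multiplying the number of classes by $\lambda^{-2}$ is thus worth one step of noising. Since $E^{out}=E^{class}$ for partitions, part (b) also shows that the randomness of the labels is essential in Theorem \ref{thm_orbit}: labels that are functions of the image need a number of values at least of order $R$ in the worst case.


\section{ Conclusions }

\label{sec_conclusions}

We have shown that a Markov spin model with exact backward generators can reproduce arbitrary data although its forward dynamics has not mixed. The amount of side information that replaces mixing depends on what is required:

(i) to reproduce the distribution of the images, a number $L$ of random labels independent of $N$ and $T$ is enough, and the worst-case error is exactly $1/L$ in the limit $R \to +\infty$;

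(ii) to reproduce the images together with their labels, the number of classes needed in the worst case has the scale $R=Ni_T(0)$, so that the microcanonical example of \cite{monthus} has an approximate counterpart for all data;

(iii) to preserve only the large deviation upper bounds of the data, no label is needed once a vanishing fraction of the data has been deleted.

Several questions are left open. Theorem \ref{thm_orbit} is an existence result, and we do not know whether its labels can be computed efficiently. For data of small entropy, Theorem \ref{thm_micro}(c) gives nothing, and we do not know whether a partition into a polynomial number of classes always exists. We have not computed the limit of ${\cal E}^{class}_L$ at fixed ratio $L/R$. Finally, the generated trajectories can visit configurations that are rare for the forward dynamics. A learned generator would have to be accurate on these configurations, which the usual training loss does not guarantee.


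\appendix

\section{ Proof of Lemma \ref{lem_stair} for the staircase of subcubes }

\label{app_stair}

\subsection{ Choice of the integer $a$ }

Write $\omega=\frac{1}{K}\sum_k f_k U_k$, where $f_k$ is a function of the free spins $n>k\ell+1$ with values in $[0,1]$. Let $t_k$ be its uniform average, with $t_k=0$ for $k \geq K$. Since $\omega$ is not zero, there is a smallest integer $a$ for which
\begin{equation}
t_h \geq 2^{h-a} \qquad \text{for some level } h<a
\label{defa}
\end{equation}
and we fix such a level $h$. By minimality, $t_k<2^{k-a+1}$ for all $k \leq a-2$. Together with $t_{a-1} \leq 1$, this gives $\sum_{k<a}t_k \leq 2$, i.e. $\omega(C_{<a}) \leq 2/K$.

\subsection{ Probability to generate a level $k \geq a$ }

The partition function is $Z_\omega=\frac{1}{K}\sum_k Z_k$, with
\begin{equation}
Z_k=X_k \, (1-\rho S_{k\ell+1}) \, Y_k,
\qquad
X_k \equiv \prod_{n \leq k\ell}(1+\rho S_n),
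\qquad
Y_k \equiv {\cal T}_\rho f_k(S) \in [0,1]
\end{equation}
Here ${\cal T}_\rho f(S)$ is the average of $f$ when each spin of $S$ is flipped independently with probability $(1-\rho)/2$.

Let $u=(1-\lambda^2)/2$. For a level $k \geq a$, the inequality $\min(1,y) \leq y^{u/2}$ and the Cauchy-Schwarz inequality give
\begin{equation}
G\omega(C_k) \leq \Es \min\left(1,\frac{Z_k}{Z_h}\right)
\leq \left(\frac{1+\lambda}{1-\lambda}\right)^{u/2} \sqrt{ \Es \left[ (X_k/X_h)^u \right] } \, \sqrt{ \Es \left[ Y_h^{-u} \right] }
\label{threefactors}
\end{equation}
The first factor is $e^{u \arctanh\lambda} \leq e^{1/2}$, because $\arctanh \lambda \leq \lambda/(1-\lambda^2)$.

For the second factor, the binomial coefficients $\binom{u}{2i}$ with $i \geq 1$ are negative, so that
\begin{equation}
\Es (1+\rho S_n)^u \leq 1-\frac{u(1-u)}{2}\rho^2 \leq e^{-u\rho^2/4}
\end{equation}
By independence, $\Es[(X_k/X_h)^u] \leq \beta^{k-h}$ with $\beta \equiv e^{-u\rho^2\ell/4}$.

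For the third factor, we use the reverse hypercontractive inequality of Borell \cite{borell,mossel}. It states that for any non-negative function $f$ of any number of spins, and for $q<0<p<1$ with $\rho^2 \leq (1-p)/(1-q)$,
\begin{equation}
\left( \Es \left[ ({\cal T}_\rho f)^q \right] \right)^{1/q} \geq \left( \Es \left[ f^p \right] \right)^{1/p}
\end{equation}
The choice $p=u$ and $q=-u$ is allowed, since $\frac{1-u}{1+u}-\lambda^2=\frac{(1-\lambda^2)^2}{3-\lambda^2} \geq 0$ and $\rho \leq \lambda$. Using $f_h^u \geq f_h$ and Eq. \ref{defa}, one obtains $\Es[Y_h^{-u}] \leq 1/t_h \leq 2^{k-h}$.

Eq. \ref{threefactors} thus becomes $G\omega(C_k) \leq e^{1/2}(2\beta)^{(k-h)/2}$, with $k-h \geq 1$. If $\sqrt{2\beta} \leq 1/2$, the sum over $k \geq a$ gives
\begin{equation}
1-G\omega(C_{<a}) \leq 2\sqrt{2e\beta} \leq 5\sqrt{\beta}
\end{equation}
In the opposite case, $5\sqrt\beta>1$ and this bound is trivial. Finally, $\ell \geq N/(4K)$ and Eq. \ref{Rbounds} give $u\rho^2\ell/8 \geq \kappa R/K$, so that $5\sqrt\beta \leq \xi$. This proves Lemma \ref{lem_stair}.


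\section{ Computation of the microcanonical classes for a list of $M$ images }

\label{app_algo}

Let $P$ be given as a list of $M$ images with their probabilities, and let $\delta \in ]0,1/2]$. We show how to obtain $L$ equally frequent classes with $E^{class} \leq (R+1)/L+6\delta$. The algorithm succeeds with probability at least $1-\gamma$ and uses a number of arithmetic operations polynomial in $N$, $M$, $L$, $1/\delta$ and $\ln(1/\gamma)$.

\subsection{ Approximate maximization of the free energy }

At a step $j<L$ of subsection \ref{subsec_peel}, write $r=r_j$. Let ${\cal D}$ be the set of distributions with $\delta r/L \leq \nu \leq r$, which contains $r/|r|$. On this set, $Z_r/Z_\nu \leq D \equiv L/\delta$. Hence $V$ varies by at most $\ln D$ on ${\cal D}$, and its second derivative along any segment of ${\cal D}$, parametrized by $[0,1]$, is at least $-D^2$.

Moreover, each $r(\sigma)g_\nu(\sigma)$ is the average of a function of $S$ with values in $[0,D]$. By the Hoeffding inequality, it can be estimated within $\delta/(4M)$ from polynomially many samples of $P_*$. Since $|\nu'(\sigma)-\nu(\sigma)| \leq r(\sigma)$, the slopes $\sum (\nu'-\nu) g_\nu$ are then known within $\delta/4$ for all $\nu' \in {\cal D}$.

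We apply the Frank-Wolfe method \cite{frankwolfe}. The point $\nu'$ with the largest estimated slope is found by sorting the images. If this estimate exceeds $3\delta/4$, moving a fraction $\delta/(2D^2)$ of the way to $\nu'$ increases $V$ by at least $\delta^2/(8D^2)$. After at most $8D^2\delta^{-2}\ln D$ moves, one reaches a class $\nu$ such that
\begin{equation}
\sum_\sigma \left[\nu'(\sigma)-\nu(\sigma)\right] g_\nu(\sigma) \leq \delta \qquad \text{for all } \nu' \in {\cal D}
\label{gap}
\end{equation}
The last class is $\nu_L=r_L$.

\subsection{ Error of the resulting classes }

Let $\nu^+ \leq r-\nu$ be the next class, $c=\sum \nu^+ g_\nu$ and $A=\{g_\nu<c\}$. The measure $y=\nu-\delta r/L$ has a mass between $1-\delta$ and $1$. Applying Eq. \ref{gap} to $\nu'=\nu-y \, 1_A+y(A)\nu^+$, which belongs to ${\cal D}$, gives $\sum y \, (c-g_\nu)_+ \leq \delta$. This implies $(1-\delta)c \leq 1+\delta$, so that $c \leq 1+4\delta$, and then
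\begin{equation}
\Vert G\nu-\nu \Vert \leq \delta+\sum_\sigma y(\sigma) \left(1-g_\nu(\sigma)\right)_+ \leq 2\delta+(1-c)_+ \leq 6\delta+1-c \leq 6\delta+V(\nu)-V(\nu^+)
\end{equation}
where the last step is Eq. \ref{concave}. Summing over the classes as in Eq. \ref{sumc} gives the announced bound.


\section{ Upper bounds for colored images and for Gaussian diffusions }

\label{app_other}

The proofs of Theorems \ref{thm_orbit}, \ref{thm_micro}(a,b) and \ref{thm_delete} use only three properties. The data take finitely many values. The forward propagator has a positive density $w_\sigma$ with respect to the starting noise $P_*$, with $\Es \ln w_\sigma \geq -R$. The ratios $w_\sigma/w_{\sigma'}$ have finite averages, which ensures by dominated convergence that $g_\omega$ is continuous and is the gradient of $V$.

These results therefore hold for pixels with $C$ colors, each pixel being kept with probability $\rho \in ]0,1[$ and redrawn uniformly otherwise, with
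\begin{equation}
R=-\frac{N}{C}\left[ \ln \left(1+(C-1)\rho\right)+(C-1)\ln(1-\rho) \right]
\end{equation}
They also hold for the Ornstein-Uhlenbeck noising $x \mapsto \rho x+\sqrt{1-\rho^2} \, z$ of any finite set of points $x \in \mathbb{R}^N$, where $z$ and the starting noise are standard Gaussian vectors, with
\begin{equation}
R=\frac{\rho^2 \left(N+\max_x |x|^2\right)}{2(1-\rho^2)}+\frac{N}{2}\ln(1-\rho^2)
\end{equation}
The bounds do not depend on the number of data points. The lower bounds of Theorem \ref{thm_lower} have been proved for spins only.


\end{document}
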